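# Favorable Charts: An Exact Width Law for Axial Neural PDE Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Axial neural operators mix information along the rows and columns of a mesh. The approximation theorem for the Charted Axial Transformer Operator (CATO) assumes a favorable chart, without identifying such charts for any equation. This paper identifies them for planar Darcy flow, with analytic data on an interior patch, and for networks that make one row sweep followed by one column sweep. The least width that gives uniform error $\varepsilon$ on fine meshes is
$$(\kappa+o(1))\,\pi^{-2}\log^2(1/\varepsilon).$$
If the smallest mesh angle is $\theta_*<\pi/2$, then $\kappa=\pi/(2\theta_*)>1$. For orthogonal charts the constant takes only three values. It is $3/4$ in general, $2/3$ for isothermal charts, and $1/2$ exactly when the equation also separates in the chart. Linear networks attain these widths, and the lower bound allows arbitrary continuous nonlinearities and positional encodings. The width of an axial network therefore detects separation of variables.

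## 1 Introduction

The choice of coordinates often decides whether a partial differential equation (PDE) is easy to solve. Classical analysis looks for coordinates in which variables separate. Mesh generators look for orthogonal or conformal grids.

Neural operators face the same choice. Geo-FNO [1] learns a deformation of the domain. CATO, due to Cheng, Wang, Schönlieb and Aviles-Rivero [2], combines a learned chart with axial attention [3]. Its authors prove that one block approximates any operator that is already close to a sum of low-rank row terms, low-rank column terms and a pointwise term. Such a sum couples only nodes in a common row or column, whereas a Green's function couples all nodes. The simplest axial architecture that connects all nodes is a row sweep followed by a column sweep.

*Which charts are favorable for this architecture, and exactly how much width does each save?* One would expect the answer to vary continuously with the distortion of the mesh. It does so until the mesh becomes orthogonal. It then drops in three discrete steps, each governed by a classical geometric condition. The contributions are:

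- **An exact width law.** The leading constant is determined for every analytic chart and every analytic permeability (Theorem 3.6).
- **A classification of charts.** The possible constants form the set $\{1/2,\,2/3,\,3/4\}\cup(1,\infty)$, and the smallest characterizes separable coordinates.
- **A nonlinear lower bound.** Neither content-dependent attention nor a learned positional encoding improves the constant.
- **An obstruction.** For an explicit polynomial permeability, no chart covering the origin does better than $2/3$.

## 2 Related Work

**Structured PDE Solvers.** Inverses of Kronecker sums, such as the Cartesian Laplacian, have Kronecker rank $O(\log^2(1/\varepsilon))$ in the spectral norm [4]. Braess and Hackbusch [5] give the error bound $16e^{-\pi\sqrt C}$ for the underlying $C$-term exponential sums. These results require tensor-product structure. Hierarchical matrices handle general coefficients [6], but compress interactions between separated clusters rather than crossing lines.

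**Axial Neural Operators.** FactFormer [7] and CATO [2] apply attention axis by axis. Linear two-sweep networks are Monarch matrices [8] at width one and block tensor-train matrices [9] at general width. The reduction of linear approximation in this format to low-rank approximation of slices comes from [8].

**Comparison with Existing Results.** I know of no earlier sharp constant for this problem on curvilinear meshes or with variable coefficients. Nor do I know an approximation rate that distinguishes orthogonal, isothermal and separable coordinates. The exponent $\pi\sqrt{2C}$ of the separable case is familiar from rational approximation (see [11]), and attaining it for the Cartesian Laplacian is not the novelty here.

Several tools are borrowed. Lemma B.1 is a version of interpolation at tapered nodes, which goes back to Ganelius [10, 11]. Counting singular values by phase-space area follows Widom [12]. The antipodal argument follows DeVore, Howard and Micchelli [13]. The invariant $c_2$ below is the classical conformal invariant of a curvilinear right angle [14], and its vanishing is Lamé's criterion for isothermal nets. The operator $S$ in Appendix B.2 is a truncated transmutation operator of the kind used in Sturm–Liouville theory.

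## 3 Methodology

**Problem statement.** Let $a>0$ be real-analytic on an open set $\Omega\subset\mathbb R^2=\mathbb C$. Let $G(z,w)$ be a symmetric Green's function of $-\nabla\cdot(a\nabla)$, for example the Dirichlet Green's function, or $-\frac1{2\pi}\log|z-w|$ when $a=1$.

A *chart* is a real-analytic diffeomorphism $\Psi$ from a neighborhood of $Q=[0,1]^2$ onto an open subset of $\Omega$. Rows are the curves $y=\text{const}$ and columns are the curves $x=\text{const}$. Put $J=|\det D\Psi|$.

Divide $Q$ into $n\times n$ equal cells with centers $(x_j,y_i)$, and regard $f\in\mathbb R^{n\times n}$ as a cellwise constant source. The target is the pressure at the nodes:
$$(\mathcal G_nf)_{ij}=\int_Q G\big(\Psi(x_j,y_i),\Psi(p)\big)\,f(p)\,J(p)\,dp .$$

### 3.1 Two-Sweep Axial Networks

**Definition 3.1 (Width).** A *two-sweep network of width $C$* has the form
$$h_{ij}=\phi_{ij}(f_{i1},\dots,f_{in})\in\mathbb R^C,\qquad \mathcal N(f)_{ij}=\psi_{ij}(h_{1j},\dots,h_{nj}),$$
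with $\phi_{ij}$ continuous and $\psi_{ij}$ arbitrary. Let $C_\Psi(\varepsilon)$ be the least $C$ such that, for all sufficiently large $n$, some network of width $C$ satisfies
$$\sup_{\|f\|_\infty\le1}\|\mathcal N(f)-\mathcal G_nf\|_\infty\le\varepsilon .$$

This covers any stack of row-attention layers followed by any stack of column-attention layers, with pointwise MLPs, layer normalization and residual connections. The width is the embedding dimension between the two stacks. The maps may depend freely on the node. A chart used only for positional encoding, as in CATO, is therefore absorbed into $\phi$ and $\psi$. The chart $\Psi$ is the one whose coordinate lines carry the attention.

### 3.2 Chart Types

Let $\theta(p)\in(0,\pi/2]$ be the angle between the row and the column through $\Psi(p)$, and let $\theta_*=\min_Q\theta$. The chart is *orthogonal* if $\theta_*=\pi/2$. It is *isothermal* if
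$$\Psi(x,y)=F\big(X(x)+\mathrm iY(y)\big)$$
with $F$ conformal and $X,Y$ real. An isothermal chart is *separable* if
$$q_F:=\frac{\Delta\sqrt{a\circ F}}{\sqrt{a\circ F}}=q_1(X)+q_2(Y).$$
This is the condition under which $u=a^{-1/2}v_1(X)v_2(Y)$ reduces $\nabla\cdot(a\nabla u)=0$ to two ordinary differential equations.

**Definition 3.2 (Chart constant).** Assign an index $\beta$ by the table, and set
$$\kappa=\frac{\pi}{2\theta_*}\Big(\frac12+\frac1{2+\beta}\Big).\tag{1}$$

| Chart | $\beta$ | $\kappa$ |
|---|---|---|
| not orthogonal | $0$ | $\pi/(2\theta_*)$ |
| orthogonal, not isothermal | $2$ | $3/4$ |
| isothermal, not separable | $4$ | $2/3$ |
| separable | $\infty$ | $1/2$ |

### 3.3 Theoretical Underpinning

Everything that a column learns about a row passes through the node where they cross. For $p=(x,y)\in Q$, their interaction is the *cross kernel*
$$K_p(s,t)=G\big(\Psi(x,y+t),\Psi(x+s,y)\big)\,J(x+s,y),$$
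where $x+s$ and $y+t$ range over $[0,1]$. Write $(K_pf)(t)=\int K_p(s,t)f(s)\,ds$ and $r=|s|+|t|$.

**Lemma 3.3 (Normal form at a crossing).** *After separate analytic changes of $s$ and $t$ fixing $0$, and division by nonvanishing analytic functions of $s$ and of $t$, the kernel $K_p$ near the origin becomes*
$$k(s,t)=W(s,t)\log|s-\sigma(t)|+V(s,t).\tag{2}$$
*Here $W$, $V$, $\sigma$ and the transformations are analytic, with radii and bounds uniform in $p$. Moreover:*

1. *$W(0,0)=1$ and $\sigma(t)=e^{\mathrm i\theta(p)}t+O(t^2)$.*
2. *For an orthogonal chart one can take*
$$\sigma(t)=\mathrm it+c_2(p)t^3+O(t^4),\qquad W=1+\mathrm{const}\cdot(s^2+t^2)+O(r^3).$$
*The real continuous function $c_2$ vanishes identically if and only if the chart is isothermal.*
3. *For an isothermal chart one can take $\sigma(t)=\mathrm it$, with $W$ of the form in part 2. The part of $W$ that is odd in both variables is $c_4(p)\,st(s^2+t^2)+O(r^5)$, where $c_4=\partial_X\partial_Yq_F/24$. With $\Gamma=(s^2+t^2)/4$, there are analytic $A_i,B_j$ with $A_0=B_0=1$ such that*
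$$W=\sum_{0\le i,j<N}A_i(s)B_j(t)\frac{\Gamma^{i+j}}{(i+j)!}+O(r^{2N}).\tag{3}$$
*This holds for $N=2$, and for every $N$ if the chart is separable.*

Thus $\beta$ is the first order at which the singularity carries an odd source on the row to an odd response on the column.

**Lemma 3.4 (Compression of a crossing).** *Let $\kappa'>\kappa$. For all large $L$ and every $p\in Q$, there is a space $\mathcal E_p\subset L^1$ of dimension at most $\kappa'L^2/\pi^2$ such that*
$$\operatorname{dist}_{L^1}\big(K_p(\cdot,t),\mathcal E_p\big)\le e^{-L}/|t|\qquad(t\ne0).$$

**Lemma 3.5 (Incompressibility of a crossing).** *Let $\kappa'<\kappa$. There is a nonempty open rectangle $Q_0\subset Q$ such that, for all large $L$ and every $p\in Q_0$, some real space $\mathcal F_p\subset L^\infty$ of dimension at least $\kappa'L^2/\pi^2$ satisfies*
$$\|K_pf\|_1\ge e^{-L}\|f\|_\infty\qquad(f\in\mathcal F_p).$$

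The following picture motivates both lemmas. Consider a source at distance $e^{-\ell}$ from the crossing, with frequency $\tau$ in $\log|s|$. Its effect has size about $e^{-2\ell-\theta|\tau|}$ if it is even, and $e^{-(2+\beta)\ell-\theta|\tau|}$ if it is odd. The modes above $e^{-L}$ fill two triangles in the $(\ell,\tau)$ plane. Their total area divided by $2\pi$ is $\kappa L^2/\pi^2$.

**Theorem 3.6 (Exact width law).** *For every chart $\Psi$, as $\varepsilon\to0$,*
$$C_\Psi(\varepsilon)=\big(\kappa+o(1)\big)\frac{\log^2(1/\varepsilon)}{\pi^2}.$$
*The upper bound is attained by networks in which all $\phi_{ij}$ and $\psi_{ij}$ are linear.*

In particular, no positional encoding changes the leading constant. Lowering it requires moving the rows and columns themselves. All proofs are in Appendix B.

## 4 Results on Model Geometries

**Main results.** The table applies Theorem 3.6. Its entries are exact values, and no numerical experiments are involved.

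| Mesh | Permeability | $\kappa$ |
|---|---|---|
| Sheared, $\Psi=x+e^{\mathrm i\theta}y$ with $0<\theta<\pi/2$ | any | $\pi/(2\theta)$ |
| Offsets and normals of a wall of nonconstant curvature | any | $3/4$ |
| Cartesian | $e^{2x^2y}$ | $2/3$ |
| Cartesian | $e^{2xy}$ | $1/2$ |
| Conformal | constant | $1/2$ |

In the second row, formula (6) below shows that $-6c_2$ on the wall is the derivative of its curvature. In the third and fourth rows, $q_F$ equals $2y+4x^2y^2+x^4$ and $x^2+y^2$ respectively.

**Sensitivity to shear.** For the Poisson equation, any fixed nonzero shear of a Cartesian mesh more than doubles the asymptotic width.

**A medium with no separable chart.** On the unit disc take $a=(1+|z|^2\operatorname{Re}z^3)^2$, so that $\Delta\sqrt a=16\operatorname{Re}z^3$. For any conformal $F$ with $F(0)=0$,
$$q_F(Z)=\operatorname{Re}(bZ^3)+O(|Z|^4),\qquad b=16|F'(0)|^2F'(0)^3\neq0 .$$
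Hence $\partial_X\partial_Yq_F=\operatorname{Re}(6\mathrm ibZ)+O(|Z|^2)$ does not vanish identically. Every chart covering the origin has $\kappa\ge2/3$, and Cartesian charts attain this value.

## 5 Conclusion

For two-sweep networks and Darcy flow, the quality of a chart is measured by one explicit constant. It improves continuously with the smallest mesh angle, and then jumps at orthogonality, isothermality and separability. The most favorable charts are exactly those in which the equation separates.

**Limitations.** The permeability is fixed and analytic, and the input is the source term. The patch lies inside $\Omega$, so boundary effects are not treated. Width counts channels, not parameters or query–key dimensions. The $o(1)$ term is not uniform in the chart. The lower bound concerns the row-then-column order. It does not cover full CATO stacks, which use both directions in every block and add a local convolution.

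## Appendix A: Table of Notation

| Symbol | Description |
|---|---|
| $\theta(p)$, $\theta_*$ | Mesh angle and its minimum |
| $\beta$, $\kappa$ | Chart index and chart constant |
| $K_p$, $k$ | Cross kernel and its normal form |
| $s$, $t$ | Positions along the source row and the target column |
| $c_2$, $c_4$ | Obstructions to isothermality and separability |
| $L$ | Logarithm of the inverse accuracy |
| $\rho$ | Small fixed radius on which the normal form is used |

## Appendix B: Further Theoretical Results

Implied constants are uniform in $p$, $L$ and $n$. The transformations in Lemma 3.3 change norms and $|t|$ by bounded factors. Factors $L^{O(1)}$ in Lemmas 3.4 and 3.5 can be absorbed by changing $L$ by $O(\log L)$.

### B.1 Proof of Lemma 3.3

The input is Hadamard's description of the fundamental solution [15]. Put $q=\Delta\sqrt a/\sqrt a$, so that $-\nabla\cdot(a\nabla u)=\sqrt a\,(-\Delta+q)(\sqrt a\,u)$. Then $G$ is analytic off the diagonal, and near the diagonal
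$$G(z,w)=-\frac{U(z,w)\log|z-w|}{2\pi\sqrt{a(z)a(w)}}+\text{analytic},\qquad U=\sum_{m\ge0}u_m\frac{|z-w|^{2m}}{4^m\,m!}.\tag{4}$$
The function $U$ is analytic, $u_0=1$, and $u_m$ is the unique smooth solution of
$$\big(m+(z-w)\cdot\nabla_z\big)u_m=(q(z)-\Delta_z)u_{m-1}.\tag{5}$$
In particular, $u_1$ is the mean of $q$ over the segment from $w$ to $z$.

**Part 1.** Parametrize the row and column by arclength as $\gamma_1(s)$ and $\gamma_2(t)$. Extend both holomorphically and put $\sigma=\gamma_1^{-1}\circ\gamma_2$. The quotient $(\gamma_1(s)-\gamma_2(t))/(s-\sigma(t))$ is analytic and nonzero. So (4) gives (2) with $W=U(\gamma_2(t),\gamma_1(s))$. Reversing $t$ and conjugating $\sigma$ if necessary gives $\sigma'(0)=e^{\mathrm i\theta(p)}$. Uniformity follows from compactness of $Q$.

**Part 2.** Orient the column so that $\sigma=\mathrm it+\sigma_2t^2+\cdots$. Take $s+(\operatorname{Re}\sigma_2)s^2$ as the new row parameter, which makes $\operatorname{Re}\sigma=O(t^3)$. Then take $\operatorname{Im}\sigma$ as the new column parameter. This gives the stated form of $\sigma$. The form of $W$ follows from (4), since $|\gamma_1-\gamma_2|^2=s^2+t^2+O(r^3)$.

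To identify $c_2$, use the Schwarzian derivative and its chain rule
$$\mathrm{Sch}(g\circ h)=(\mathrm{Sch}\,g\circ h)\,h'^2+\mathrm{Sch}\,h .$$
In the final parameters, $\operatorname{Im}\mathrm{Sch}\,\sigma(0)=-6c_2$. Both parameter changes are real with derivative $1$ at $0$, and $\sigma'(0)^2=-1$, so they preserve this imaginary part. In arclength parameters the chain rule gives $\mathrm{Sch}\,\sigma(0)=\mathrm{Sch}\,\gamma_1(0)+\mathrm{Sch}\,\gamma_2(0)$.

Let $\mathbf e_1=e^{\mathrm i\omega}$ and $\mathbf e_2=\mathrm i\mathbf e_1$ be the unit tangent fields of the rows and columns. For a unit-speed curve, the imaginary part of the Schwarzian is the second derivative of the tangent angle. Also $\nabla_{\mathbf e_1}\mathbf e_1=(\mathbf e_1\omega)\mathbf e_2$ and $\nabla_{\mathbf e_2}\mathbf e_2=-(\mathbf e_2\omega)\mathbf e_1$. The first-order terms therefore cancel in
$$-6c_2=\mathbf e_1\mathbf e_1\omega+\mathbf e_2\mathbf e_2\omega=\Delta\omega.\tag{6}$$

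If the chart is isothermal, then $\omega=\arg F'\circ F^{-1}$ modulo $\pi$, which is harmonic. Conversely, if $\omega$ is harmonic, choose a holomorphic $Z$ near $\Psi(Q)$ with $Z'\ne0$ and $\arg Z'=-\omega$. Then $\partial_x(Z\circ\Psi)$ is real, $\partial_y(Z\circ\Psi)$ is imaginary, and neither vanishes. Thus $Z\circ\Psi=X(x)+\mathrm iY(y)$ is injective, and one takes $F=Z^{-1}$.

**Part 3.** The kernel $G(F(\cdot),F(\cdot))$ is a Green's function for the coefficient $a\circ F$. Apply (4) to it with $z=Z_p+\mathrm it$ and $w=Z_p+s$, where $Z_p=F^{-1}(\Psi(p))$. Then $\sigma=\mathrm it$ and
$$u_1=\int_0^1q_F\big(Z_p+(1-l)s+\mathrm ilt\big)\,dl .$$
The coefficient of $st$ in $u_1$ is $\partial_X\partial_Yq_F/6$. Since $W=1+u_1\Gamma+u_2\Gamma^2/2+O(r^6)$, this gives $c_4$. Taylor's theorem gives $u_1=A_1(s)+B_1(t)+O(r^2)$, which proves (3) for $N=2$.

If $q_F=q_1+q_2$, let $A_i$ and $B_j$ solve the one-dimensional versions of (5) for $q_1$ and $q_2$. The sums $\sum_{i+j=m}A_iB_j$ solve (5), so they equal $u_m$. At the chosen $z$ and $w$, $A_i$ depends only on $s$ and $B_j$ only on $t$. This proves (3) for every $N$. ∎

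### B.2 Proof of Lemma 3.4

**Lemma B.1 (Tapered interpolation).** *Fix $0<\theta<\pi/2$, $0<\rho\le1$ and $m\ge0$. For large $L$ there is a space of dimension at most*
$$\frac{L^2}{2\pi\theta(m+2)}+O(L)$$
*with the following property. Let $v$ be holomorphic on $\{0<|s|\le\rho,\ |\arg s|\le\theta\}$ and real on the real axis, with $|v(s)|\le|s|^{m+1}$. Then $v$ is within $O(L^2e^{-L})$ of this space in $L^1(0,\rho/10)$.*

*Proof.* Put $\alpha=m+2$ and $g(\lambda)=e^\lambda v(e^\lambda)$. Then $|g|\le e^{\alpha\operatorname{Re}\lambda}$, and it suffices to approximate $g$ in $L^1(d\lambda)$. Define $\varphi(\lambda)=(L+\alpha\lambda)^2/(2\alpha\theta)$, so that
$$\varphi(x+\mathrm iy)=\varphi(x)-\frac{\alpha y^2}{2\theta}+\mathrm i\,\frac{y(L+\alpha x)}\theta .$$
Choose $\lambda_->-L/\alpha$ with $\varphi(\lambda_-)=\pi/2$. Choose $\lambda_+\in[\log\rho-1,\log\rho]$ with $\varphi(\lambda_+)\in\pi/2+\pi\mathbb Z$. In the rectangle $[\lambda_-,\lambda_+]+\mathrm i[-\theta,\theta]$, the zeros $\lambda_j$ of $\sin\varphi$ are real and simple. There are at most $L^2/(2\pi\alpha\theta)$ of them.

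On the horizontal sides, $|\sin\varphi|\ge\sinh(L+\alpha x)\gtrsim e^{L+\alpha x}$. On the vertical sides,
$$|\sin\varphi|^2=\cos^2\frac{\alpha y^2}{2\theta}+\sinh^2\frac{y(L+\alpha x)}\theta\gtrsim1 .$$
So $g/\sin\varphi$ is $O(1)$ on the right side and $O(e^{-L})$ on the other three.

For $\lambda_-+1\le\lambda\le\lambda_+-1$, the residue theorem gives
$$g(\lambda)=\sum_jd_j\frac{\sin\varphi(\lambda)}{1-e^{\lambda-\lambda_j}}+\frac{\sin\varphi(\lambda)}{2\pi\mathrm i}\oint\frac{g(\zeta)}{\sin\varphi(\zeta)}\,\frac{d\zeta}{1-e^{\lambda-\zeta}},$$
with $d_j$ independent of $\lambda$. The last denominator is bounded away from zero, so the three small sides contribute $O(Le^{-L})$. On the right side $|e^{\lambda-\zeta}|\le e^{-1}$. By the geometric series, its contribution is within $O(e^{-L})$ of the span of $e^{l\lambda}\sin\varphi(\lambda)$ for integers $0\le l\le L$.

The interval has length $O(L)$, and $\lambda_+-1>\log(\rho/10)$. For $\lambda<\lambda_-+1$, approximate $g$ by zero at cost $O(e^{-L})$. ∎

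**Step 1: orders of kernels.** Fix $\theta<\theta_*$ and a small $\rho$. Let $\Sigma$ be the union of the sector of Lemma B.1 and its negative. Let $\mathcal H_m$ consist of the holomorphic functions on $\Sigma$ that are real on the real axis, with norm $\sup|v(s)|/|s|^{m+1}$.

Say that a kernel $E(s,t)$, $0<|t|\le\rho$, has *order $m$* if the functions $|t|E(\cdot,t)$ are bounded in $\mathcal H_m$ modulo a space of dimension $O(1)$ that is independent of $t$. By Taylor's theorem in $s$, analytic kernels have every order. So do their products with $\log|\sigma(t)|$.

A kernel also has order $m$ if it is holomorphic in $s$ on $\Sigma_t=\Sigma\cup\{|s|\le|t|/2\}$ and satisfies there
$$|E|\lesssim r^{m+1}/|t|.\tag{7}$$
Indeed, its $l$-th Taylor coefficient at $s=0$ is $O(|t|^{m-l})$. Subtract the Taylor polynomial of degree $m$. For $|s|\le|t|/4$ the remainder is $O(|s|^{m+1}/|t|)$ by Cauchy's estimate. For $|s|\ge|t|/4$, both $E$ and the polynomial obey that bound.

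The function $\Lambda=\log|s-\sigma(t)|$ continues to $\Sigma_t$ as
$$\log|\sigma|+\tfrac12\log(1-s/\sigma)+\tfrac12\log(1-s/\bar\sigma).$$
Since $\theta<\theta_*$, the last two terms are $O(|s|/|t|)$ for small $\rho$. Hence *the product of $\Lambda$ with an analytic function that is $O(r^m)$ has order $m$.*

**Step 2: removing the odd part.** In the separable case, replace $\beta=\infty$ by $2N$ with $N$ large and fixed. I claim that
$$k=Sk^0+E,$$
where $k^0$ is even in $s$ and has order $0$, and $E$ has order $\beta$. The operator $S$ acts in $s$ and is independent of $t$. It is bounded on $L^1(-\rho/10,\rho/10)$ and has a bounded inverse on $\mathcal H_\beta$.

- For $\beta=0$, take $S=\mathrm{Id}$ and $k^0=0$.
- For $\beta=2$, take $S=\mathrm{Id}$ and $k^0=\frac12\log(s^2+t^2)$. The kernel $(W-1)\Lambda$ has order $2$. On $\Sigma_t$ one has $|s\pm\mathrm it|\gtrsim r$, so $\Lambda-k^0=O(|t|^3/r)$. This satisfies (7) with $m=2$.
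- For an isothermal chart and $\beta=2N$, put $Tv(s)=\frac12\int_0^su\,v(u)\,du$ and
$$S=\sum_{i<N}A_i(s)T^i,\qquad k^0=\Lambda\sum_{j<N}B_j(t)\frac{\Gamma^j}{j!}.$$

In the last case, differentiation shows that $T(\Gamma^j\Lambda/j!)-\Gamma^{j+1}\Lambda/(j+1)!$ is a polynomial in $s$ of degree at most $2j+2$. So $Sk^0$ equals $\Lambda$ times the sum in (3), modulo the span of finitely many functions $A_i(s)s^l$. By Step 1, $E$ has order $2N$. Finally, $S=\mathrm{Id}+O(\rho^2)$ in both operator norms. This proves the claim.

**Step 3: counting.** Modulo a space of dimension $O(1)$, the claim gives
$$|t|\,k(\cdot,t)=S(v_t+w_t),$$
with $v_t$ even and bounded in $\mathcal H_0$, and $w_t$ bounded in $\mathcal H_\beta$. The even part of $v_t+w_t$ is bounded in $\mathcal H_0$, and its odd part is bounded in $\mathcal H_\beta$. Apply Lemma B.1 to each part, extend by parity, and apply $S$. This approximates $k(\cdot,t)$ in $L^1(-\rho/10,\rho/10)$ within $O(L^2e^{-L}/|t|)$, from a space of dimension at most
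$$\frac{L^2}{2\pi\theta}\Big(\frac12+\frac1{2+\beta}\Big)+O(L).$$

Outside the rectangle $|s|<\rho/10$, $|t|\le\rho$, the kernel $K_p$ is uniformly analytic. There, Taylor polynomials in $s$ of degree $O(L)$ on $O(1)$ short intervals give error $e^{-L}$. They add $O(L)$ dimensions. Choose $\theta$ close to $\theta_*$, choose $N$ large in the separable case, and compare with (1). ∎

### B.3 Proof of Lemma 3.5

The proof constructs sources and test functions whose pairing matrix is almost diagonal.

Fix a small $\delta>0$. Choose $Q_0$ with closure in the interior of $Q$ as follows.

- If $\beta=0$, require $\theta(p)\le\theta_*+\delta<\pi/2$ on $Q_0$.
- If $\beta=2$ or $4$, require $|c_\beta|$ to be bounded away from zero on $Q_0$.
- If the chart is separable, any $Q_0$ will do. Use only the parities $\mu=\nu=0$ below, and read $0\cdot\beta$ as $0$.

Write $\theta=\theta(p)$. Take $\rho$ so small that $|s|,|t|\le\rho$ stays within the row and column. Call a quantity *negligible* if it is $O(e^{-AL})$ for every $A$. Constants may depend on $\delta$, except in $O(\delta)$ and $O(\delta^2L)$.

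**Step 1: parity components.** For $\mu,\nu\in\{0,1\}$ put
$$k^{\mu\nu}(s,t)=\tfrac14\sum_{\epsilon_1,\epsilon_2=\pm1}\epsilon_1^\mu\epsilon_2^\nu\,k(\epsilon_1s,\epsilon_2t),$$
and define $W^{\mu\nu}$ and $V^{\mu\nu}$ likewise. For $t>0$,
$$k^{\mu\nu}(te^\zeta,t)=W^{\mu\nu}(te^\zeta,t)\log t+V^{\mu\nu}(te^\zeta,t)+R^{\mu\nu}(\zeta,t).\tag{8}$$
With $\sigma^*(t)=\overline{\sigma(\bar t)}$, the function $R^{\mu\nu}$ is the same signed average of
$$\tfrac12W(\epsilon_1te^\zeta,\epsilon_2t)\,\log\Big[\Big(\epsilon_1e^\zeta-\frac{\sigma(\epsilon_2t)}t\Big)\Big(\epsilon_1e^\zeta-\frac{\sigma^*(\epsilon_2t)}t\Big)\Big].$$
The zeros of the bracket lie within $O(|t|)$ of $\pm\mathrm i\theta+\mathrm i\pi\mathbb Z$. So $R^{\mu\nu}$ is jointly holomorphic for complex $|t|\le L^{-2}$ and $\zeta$ in the simply connected set
$$\{|\operatorname{Im}\zeta|\le\theta-1/L\}\cup\{|\operatorname{Re}\zeta|\ge1\},$$
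as long as $|te^\zeta|\le\rho$.

Let $\mathcal C$ be the U-shaped path with successive vertices
$$-1+\mathrm iL^{1/4},\quad -1+\mathrm i(\theta-1/L),\quad 1+\mathrm i(\theta-1/L),\quad 1+\mathrm iL^{1/4}.$$
On $\mathcal C$ one has $R^{\mu\nu}=O(L)$. Lemma 3.3 identifies the first Taylor coefficients in $t$, and Cauchy's estimate bounds the remainder:
$$R^{\mu\nu}(\zeta,t)=\mathbf 1_{\mu=\nu}\,P_\mu(\zeta)\,t^{\mu\beta}+O\big(L^{O(1)}|t|^{1+(\mu+\nu)\beta/2}\big),\qquad\zeta\in\mathcal C.\tag{9}$$
With $\Lambda_\pm=\log(1\pm2e^\zeta\cos\theta+e^{2\zeta})$, the leading terms are $P_0=\frac14(\Lambda_-+\Lambda_+)$ and
$$P_1=\begin{cases}\frac14(\Lambda_--\Lambda_+),&\beta=0,\\[2pt] -c_2\,e^\zeta/(1+e^{2\zeta}),&\beta=2,\\[2pt] \frac12c_4\,e^\zeta(1+e^{2\zeta})\log(1+e^{2\zeta}),&\beta=4.\end{cases}$$

For $\beta=0$, (9) holds because the bracket at $t=0$ equals $1-2\epsilon_1\epsilon_2e^\zeta\cos\theta+e^{2\zeta}$. For $\beta=2$, it follows from the form of $W$ and
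$$\log|s-\sigma|=\tfrac12\log(s^2+t^2)-\frac{c_2st^3}{s^2+t^2}+O(r^3).$$
For $\beta=4$, one has $R^{\mu\nu}=\frac12W^{\mu\nu}\log(1+e^{2\zeta})$, with $W^{01},W^{10}=O(r^3)$ and $W^{11}$ given by Lemma 3.3.

**Step 2: the leading symbols.** For $\delta L\le\tau\le L/\theta$ put
$$M_\mu(\tau)=\int_{\mathcal C}P_\mu(\zeta)e^{\mathrm i\tau\zeta}\,d\zeta .$$
For negative $\tau$, use the complex conjugate of the path, here and below. I claim that
$$|M_\mu(\tau)|\gtrsim L^{-2}e^{-\theta|\tau|}.\tag{10}$$

For a small fixed $b>0$, the only singularity of $P_\mu$ in $0<\operatorname{Im}\zeta\le\theta+b$ is $\mathrm i\theta$. Push $\mathcal C$ up to height $\theta+b$, leaving a loop around the vertical cut from $\mathrm i\theta$. The part outside the loop contributes $O(Le^{-(\theta+b)\tau})$.

For the simple pole, the loop gives a nonzero constant times $e^{-\theta\tau}$. For the logarithms it gives
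$$e^{-\theta\tau}\int_0^bh(y)e^{-\tau y}\,dy,$$
where $h$ is a nonzero constant multiple of the jump across the cut. Either $h(0)\ne0$, or $h(0)=0\ne h'(0)$. The integral therefore has size $\tau^{-1}$ or $\tau^{-2}$. This proves (10).

**Step 3: sources and test functions.** For an interval $I$, define the entire function $\chi_I(\lambda)=\pi^{-1/2}\int_Ie^{-(\lambda-u)^2}du$. It satisfies
$$|\chi_I(\lambda)-\mathbf 1_I(\operatorname{Re}\lambda)|\le\exp\big((\operatorname{Im}\lambda)^2-\operatorname{dist}(\operatorname{Re}\lambda,\partial I)^2\big),\tag{11}$$
$$\int_{\mathbb R}\chi_I(\lambda)e^{\mathrm i\xi\lambda}\,d\lambda=e^{-\xi^2/4}\int_Ie^{\mathrm i\xi u}\,du.\tag{12}$$

Let $I_\ell=[-\ell-\delta^2L,-\ell]$. Obtain $I'_\ell$ by removing length $L^{3/4}$ from each end, and $I''_\ell$ by removing $2L^{3/4}$. Put $D=|I''_\ell|$. The indices are the triples $(\ell,\mu,\tau)$ with
$$\ell\in\delta^2L\,\mathbb Z,\quad\tau\in\frac{2\pi}D\mathbb Z,\quad\ell\ge\delta L,\quad|\tau|\ge\delta L,\quad(2+\mu\beta)\ell+\theta|\tau|\le L.\tag{13}$$
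Each lattice cell has area $2\pi+o(1)$. The triangle cut out by $\ell\geq0$ and the last inequality has area $L^2/(\theta(2+\mu\beta))$. By (1), the number of indices is at least $(\kappa-O(\delta))L^2/\pi^2$, and it is $O(L^2)$.

For $|s|,|t|\le\rho$ define
$$f_{\ell\mu\tau}(s)=(\operatorname{sgn}s)^\mu\,|s|^{\mathrm i\tau-1}\,\chi_{I_\ell}(\log|s|),$$
$$g_{\ell\mu\tau}(t)=(\operatorname{sgn}t)^\mu\,|t|^{-\mathrm i\tau-1-\mu\beta}\,\chi_{I''_\ell}(\log|t|),$$
and extend both by zero.

**Step 4: localizing the pairing.** Substituting $t=e^\lambda$ and $s=te^\zeta$ turns $\iint k\,f_{\ell\mu\tau}\,g_{\ell'\nu\tau'}$ into
$$4\int_{-\infty}^{\log\rho}e^{\mathrm i(\tau-\tau')\lambda-\nu\beta\lambda}\chi_{I''_{\ell'}}(\lambda)\int_{-\infty}^{\log\rho-\lambda}k^{\mu\nu}(te^\zeta,t)\,e^{\mathrm i\tau\zeta}\chi_{I_\ell}(\lambda+\zeta)\,d\zeta\,d\lambda .$$
By (11), the range $\lambda\notin I'_{\ell'}$ is negligible.

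Let $\lambda\in I'_{\ell'}$ and, by symmetry, $\tau>0$. Deform the inner path so that it runs at height $L^{1/4}$, dips along $\mathcal C$, and descends vertically at its right endpoint. The kernel is $O(L)$ on the new path.

- The horizontal pieces at height $L^{1/4}$ are negligible. There $|e^{\mathrm i\tau\zeta}|\le e^{-\delta L^{5/4}}$, while the modulus of the window has integral $O(Le^{\sqrt L})$.
- The final vertical piece is negligible by (11), since $I_\ell$ is at distance at least $\delta L+\log\rho$ from $\log\rho$.
- On $\mathcal C$, (11) shows that $\chi_{I_\ell}(\lambda+\zeta)$ equals $\mathbf 1_{\ell=\ell'}$ up to a negligible error.
- The first two terms of (8) are holomorphic for $|\operatorname{Re}\zeta|\le1$. Their integral against $e^{\mathrm i\tau\zeta}$ over $\mathcal C$ equals that over the segment joining its ends, and is negligible.

Up to a negligible error, the pairing is therefore
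$$4\cdot\mathbf 1_{\ell=\ell'}\int_{I'_\ell}e^{\mathrm i(\tau-\tau')\lambda-\nu\beta\lambda}\chi_{I''_\ell}(\lambda)\int_{\mathcal C}R^{\mu\nu}(\zeta,e^\lambda)\,e^{\mathrm i\tau\zeta}\,d\zeta\,d\lambda .$$

Insert (9). By (12), and again up to a negligible error, its leading term contributes $4DM_\mu(\tau)$ when the two indices coincide and zero otherwise.

The remainder in (9) is holomorphic in $t$. For its contribution, shift the outer path to $\operatorname{Im}\lambda=\frac\theta2\operatorname{sgn}(\tau-\tau')$. The end pieces are negligible by (11), and the shift gains a factor $e^{-\theta|\tau-\tau'|/2}$. On $\mathcal C$ one has $|e^{\mathrm i\tau\zeta}|\lesssim e^{-\theta|\tau|}$. Since $2|\tau|+|\tau-\tau'|\ge|\tau|+|\tau'|$, the remainder contributes at most
$$\exp\Big(-\ell-\tfrac12(\mu-\nu)\beta\ell-\tfrac\theta2(|\tau|+|\tau'|)+O(\delta^2L)\Big).\tag{14}$$

**Step 5: diagonal dominance.** Rescale by setting
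$$\tilde f_{\ell\mu\tau}=e^{(\theta|\tau|+\mu\beta\ell)/2}f_{\ell\mu\tau},\qquad\tilde g_{\ell\mu\tau}=e^{(\theta|\tau|-\mu\beta\ell)/2}g_{\ell\mu\tau}.$$
By (11) and (13), all these functions have sup norm at most $e^{L/2+O(\delta^2L)}$. Negligible errors remain negligible after rescaling.

By (10) and (14), the rescaled pairing matrix is a diagonal matrix with entries of modulus $\gtrsim1/L$, plus a matrix with entries at most $e^{-\delta L+O(\delta^2L)}$. Its size is $O(L^2)$. For small $\delta$ and large $L$ it is therefore invertible, and its inverse has $\ell^\infty$ operator norm $O(L)$.

The sources are thus linearly independent. For $f=\sum_\iota d_\iota\tilde f_\iota$,
$$\|f\|_\infty\le e^{L/2+O(\delta^2L)}\max_\iota|d_\iota|\le e^{L/2+O(\delta^2L)}\max_\iota\Big|\int\tilde g_\iota\cdot kf\Big|\le e^{L+O(\delta^2L)}\|kf\|_1 .$$
The span is closed under conjugation, which sends $\tau$ to $-\tau$. Its real elements form a real space of the same dimension. Rescale $L$ by a factor $1+O(\delta^2)$ and choose $\delta$ small in terms of $\kappa-\kappa'$. ∎

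### B.4 Proof of Theorem 3.6

Here $o_n(1)$ denotes a quantity that tends to zero as $n\to\infty$ with $L$ fixed.

The singularity of $G$ is logarithmic, so the map
$$(p,y')\longmapsto G\big(\Psi(p),\Psi(\cdot,y')\big)J(\cdot,y')$$
is continuous from $Q\times[0,1]$ to $L^1(0,1)$. It is therefore uniformly continuous and has compact range. Let $f_l$ denote row $l$ of the input, viewed as a step function of $s$. Uniformly over nodes and over $\|f\|_\infty\le1$,
$$(\mathcal G_nf)_{ij}=\frac1n\sum_{l=1}^n\big(K_{(x_j,y_l)}f_l\big)(y_i-y_l)+o_n(1).\tag{15}$$
For the same reason, the functions $K_pg$ with $\|g\|_\infty\le1$ are equicontinuous. Replacing $g$ by its cell averages changes them uniformly by $o_n(1)$.

**Upper bound.** Fix $\kappa'>\kappa$. Let $h_{lj}$ list the integrals of $f_l$ against a basis of $\mathcal E_{(x_j,y_l)}$, padded with zeros if needed. In (15), drop the terms with $|y_i-y_l|<e^{-L}$. In the other terms, replace the kernel by its approximation from Lemma 3.4.

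The result is a linear function of $h_{1j},\dots,h_{nj}$. This defines a linear network of width at most $\kappa'L^2/\pi^2$. Its error is at most
$$O(e^{-L})+\frac1n\sum_{l:\,|y_i-y_l|\ge e^{-L}}\frac{e^{-L}}{|y_i-y_l|}+o_n(1)=O(Le^{-L})+o_n(1).$$
For a suitable $L=(1+o(1))\log(1/\varepsilon)$, this is at most $\varepsilon$ for all large $n$.

**Lower bound.** Fix $\kappa'<\kappa$, and consider any network of width $C<\kappa'L^2/\pi^2$. Choose a column $j$ that meets $Q_0$, and let $\mathcal R$ be the set of rows $l$ with $p_l=(x_j,y_l)\in Q_0$. For large $n$ one has $|\mathcal R|\ge bn$, where $b>0$ depends only on $Q_0$.

For $l\in\mathcal R$, the space $\mathcal F_{p_l}$ has dimension greater than $C$. By the Borsuk–Ulam theorem, there is $g_l\in\mathcal F_{p_l}$ with $\|g_l\|_\infty=1$ whose vector $\hat g_l$ of cell averages satisfies
$$\phi_{lj}(\hat g_l)=\phi_{lj}(-\hat g_l).$$
Consider the inputs with rows $\pm\hat g_l$ for $l\in\mathcal R$ and zero rows elsewhere. All of them produce the same features on column $j$, and hence the same outputs there.

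Fix an output row $i$. Choose the signs that make every term of (15) nonnegative, and also the opposite signs. The network gives the same value at $(i,j)$ for these two inputs. Its worst-case error is therefore at least
$$\frac1n\sum_{l\in\mathcal R}\big|(K_{p_l}g_l)(y_i-y_l)\big|-o_n(1).$$
This holds for every $i$. Averaging over $i$, and using equicontinuity and Lemma 3.5, bounds the error below by
$$\frac1n\sum_{l\in\mathcal R}\|K_{p_l}g_l\|_1-o_n(1)\ge be^{-L}-o_n(1).$$
With $L=\log(b/(2\varepsilon))$, this exceeds $\varepsilon$ for all large $n$. Thus $C_\Psi(\varepsilon)\ge\kappa'L^2/\pi^2$.

Letting $\kappa'\to\kappa$ in both bounds proves the theorem. ∎
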